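# Distributed All-Pairs Path Problems over Any Closed Semiring: Deterministic Near-Linear Time with Near-Quadratic Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *distributed algebraic path problem*, the edges of an $n$-node network carry labels from a closed semiring. Every node $v$ must learn, for every node $u$, the sum over all walks from $u$ to $v$ of the product of their labels. Over the $(\min,+)$ semiring this is exact weighted all-pairs shortest paths (APSP). Bernstein and Nanongkai [STOC'19] solved that case in the CONGEST model with a randomized algorithm that takes $\tilde O(n)$ rounds and $\tilde O(mn)$ messages, where $m$ is the number of links. Their method relies on a minimum being equal to one of its arguments.

We obtain $\tilde O(n)$ rounds for **every closed semiring**, idempotent or not. Our algorithm is also **deterministic**, sends only **$\tilde O(n^2)$ messages**, and has a communication pattern that does not depend on the labels. For APSP, both bounds are optimal up to polylogarithmic factors.

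We assume that links work in both directions, that a node may send different messages to different neighbors, and that a message holds one semiring element. Messages of $O(\log n)$ bits suffice for APSP with polynomially bounded integer weights. They also suffice for computing $\sum_i A^i$ to inverse-polynomial accuracy when the label matrix $A$ is nonnegative and this sum has polynomially bounded entries.

## 1 Introduction

We consider all-pairs path problems in the CONGEST model. The network is a connected graph $G=(V,E)$ with $n$ nodes and $m$ links. A node initially knows only its own links and their labels. In each *round* it may send one short message over each link. In APSP the labels are lengths, possibly different in the two directions, and each node must learn its distance from every other node. We count both rounds and messages. The notations $\tilde O$ and $\tilde\Omega$ suppress factors polylogarithmic in $n$.

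Following the $\tilde O(n^{5/3})$-round algorithm of Elkin [Elk17] and the $\tilde O(n^{5/4})$-round algorithm of Huang, Nanongkai and Saranurak [HNS17], Bernstein and Nanongkai [BN19] solved exact weighted APSP in $\tilde O(n)$ rounds. This nearly matches the $\Omega(n)$ lower bound of Censor-Hillel, Khoury and Paz [CKP17]. Their theorem leaves room for improvement in three respects.

1. *Generality.* The algorithm controls congestion by discarding a path when a better one is known. This does not apply when all paths contribute to the answer, as they do for probabilities. For arbitrary closed semirings on general networks, we know of no earlier bound better than the $O(m)$ rounds needed to collect the input.
2. *Randomness.* Whether a deterministic algorithm can match the bound is the main open problem of [BN19]. The best published deterministic bound we know is $\tilde O(n^{4/3})$ rounds, by Agarwal and Ramachandran [AR20].
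3. *Messages.* The algorithm may send about $mn$ messages. Dufoulon, Pai, Pandurangan, Pemmaraju and Robinson [DPP+25] reduced this to $\tilde O(n^2)$, with a randomized algorithm that takes $\tilde O(n^2)$ rounds. They note that algorithms with polynomially many rounds need $\tilde\Omega(n^2)$ messages.

**Our result.** We make all three improvements with one algorithm. Let $A$ be the matrix of labels, and let $A^*=I+A+A^2+\cdots$.

**Theorem 1.1.** *Let $K$ be any closed semiring. Consider the CONGEST model with bidirectional links, where a message holds $O(\log n)$ bits and one element of $K$. There is a deterministic algorithm after which every node $v$ knows $A^*(u,v)$ for all $u$. It takes $\tilde O(n)$ rounds and sends $\tilde O(n^2)$ messages. The algorithm is oblivious: the links used in each round and the semiring operations performed depend on the network and its IDs, but not on $A$ or $K$.*

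The $(\min,+)$ semiring gives an APSP algorithm that is nearly optimal in both measures at once.

**Corollary 1.2.** *With bidirectional links, exact APSP in directed or undirected graphs with arbitrary real weights can be solved deterministically in $\tilde O(n)$ rounds with $\tilde O(n^2)$ messages, each holding one path length. Pairs joined by a walk through a negative cycle receive the answer $-\infty$. If the weights are integers of absolute value $\mathrm{poly}(n)$, messages of $O(\log n)$ bits suffice.*

The next consequence uses ordinary addition, where no path can be discarded.

**Corollary 1.3.** *Fix a constant $\kappa$. Suppose the labels are nonnegative reals and every entry of $A^*$ is at most $n^\kappa$. With bidirectional links, every node can deterministically learn its column of $A^*=(I-A)^{-1}$ to additive error $n^{-\kappa}$, in $\tilde O(n)$ rounds with $\tilde O(n^2)$ messages of $O(\log n)$ bits.*

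For example, take an absorbing Markov chain on the network, reversible or not, with polynomial expected absorption time. Corollary 1.3 approximates the expected number of visits to each transient state from each other one.

**Other related works.** The first subquadratic deterministic bound for weighted APSP was $\tilde O(n^{3/2})$ rounds [ARKP18]. Agarwal [Aga23] obtained deterministic near-linear bounds for minimum weight cycle and for a multi-source shortest path problem. On the complete network, semiring matrix products take $O(n^{1/3})$ rounds [CKK+15]. The common treatment of path problems and Gaussian elimination is classical [Leh77, Tar81].

**Techniques.** The outer structure of our algorithm is nested dissection [LRT79], which summarizes a region by a table of values between its boundary vertices. The two-party APSP protocol of [CKP17] uses such tables across one cut. We take the regions from Räcke's hierarchical decomposition [Räc02, BKR03]. We also borrow merge-and-reduce sparsification from graph streaming (see [McG14]), decomposition along sparse cuts [KVV04], and the use of expanders for communication in CONGEST [GKS17, CPZ19].

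We add two ingredients. The first is a sparse subnetwork, known to all nodes, that can carry all the traffic we need. The second is a *staged elimination* inside each region, in which every stage is performed by nodes with enough bandwidth to learn the data for that stage.

**Remark.** The algorithm of [BN19] also works when links are unidirectional and each node must send the same message to all its neighbors. Our results do not cover those two variants. As usual in CONGEST, local computation is free. We have not tried to minimize logarithmic factors.

## 2 High-Level Overview

Regard the computation of $A^*$ as applying the map $x\mapsto xA^*$ to $n$ row vectors. If the network is a constant-degree expander, this is easy. Every node learns all $O(n)$ labels and takes charge of one row. It collects the entries of that row, applies the map locally, and returns the results. If the network is a $d$-regular expander, there are about $nd$ labels, but a node can also receive $d$ messages per round. So $n/d$ nodes can learn all the labels and handle $d$ rows each.

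For a general network, we first partition the links into *pieces* that resemble regular expanders. Each piece has a sparse expanding skeleton and a few high-degree *workers*. The skeletons and the workers' stars have $\tilde O(n)$ links in total, so every node can learn them. All nodes can then compute the same routes and schedules locally. This removes the need for randomness and bounds the number of messages.

Räcke's theorem organizes the pieces and nodes into a hierarchy of clusters. If $c(X)$ connections leave a cluster $X$, then about $n\cdot c(X)$ messages may cross its boundary in $\tilde O(n)$ rounds. Nested dissection reduces our problem to one task per cluster $C$: apply the closure of $C$ to rows supported on the boundaries of its children.

**Staged elimination.** The difficulty is that $C$ may mix very different densities. Its sparse parts cannot learn the description of its dense parts. Its dense parts may be too poorly connected to receive all the rows.

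We therefore use nested cuts $C=U_0\supseteq U_1\supseteq\cdots$, where $U_j$ encloses, as cheaply as possible, the workers that can be reached with bandwidth $2^j$. This choice has two consequences.

- Since the cut is minimum, those workers can together receive all the row entries on it.
- Everything outside $U_{j+1}$ splits into blocks that have either low degree or a small boundary. Their tables have total size $\tilde O(2^jn)$, which one such worker can receive.

Stage $j$ can thus carry the rows from the boundary of $U_j$ to the boundary of $U_{j+1}$. A second sweep, in reverse order, recovers the answers.

## 3 Preliminaries

### 3.1 The CONGEST Model

The network $G$ is simple, undirected and connected, with $n\ge2$. Nodes have distinct $O(\log n)$-bit IDs and work in synchronous rounds. In each round a node may send one message to each neighbor, and these messages may differ. We manipulate semiring elements only through the operations $+$, $\cdot$ and $*$, so several elements are never packed into one. Logarithms are to base $2$.

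Information is *public* if every node knows it. A procedure is *cheap* if it is deterministic, takes $\tilde O(n)$ rounds and sends $\tilde O(n^2)$ messages. Building a spanning tree is cheap [GHS83]. So is making $\tilde O(n)$ messages public by pipelining along it. We may therefore take $n$, the IDs and a spanning tree to be public.

Suppose a finite object with prescribed properties is known to exist for some public data. Then it can be made public without communication, since every node can choose the lexicographically first one.

### 3.2 Notation and Problem Definition

A *closed semiring* is a semiring $(K,+,\cdot,0,1)$ whose addition extends to countable families. Countable sums must be invariant under reordering and regrouping, and multiplication must distribute over them on both sides. We assume neither that addition is idempotent nor that multiplication is commutative. Write $a^*=\sum_{i\ge0}a^i$. Kleene's algorithm computes the star of a matrix with finitely many scalar operations $+,\cdot,*$, in an order that does not depend on the entries [Leh77].

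**Definition 3.1 (Algebraic path problem).** The input is a matrix $A\in K^{V\times V}$ with $A(u,v)=0$ unless $u=v$ or $uv\in E$. Node $v$ knows column $v$ of $A$ and must learn column $v$ of $A^*$.

We will work with a larger matrix $\hat A$, indexed by a set $\Sigma$ of *states*. The weight of a walk is the ordered product of its labels, and a walk of length zero has weight $1$. For $U\subseteq\Sigma$, let $\Pi_U$ be the diagonal matrix with $1$ on $U$ and $0$ elsewhere. Let $\Gamma_U(p,q)$ be the total weight of the walks from $p$ to $q$ all of whose states lie in $U$. Thus $\Gamma_U$ vanishes outside $U\times U$, and $\Gamma_\Sigma=\hat A^*$.

**Lemma 3.2.** *If $C$ is the disjoint union of $D$ and $U$, then*

$$\Gamma_C=\Gamma_D+(\Pi_U+\Gamma_D\hat A\Pi_U)\,\Gamma_C, \tag{1}$$

$$\Gamma_C\Pi_D=\Gamma_D+\Gamma_C\Pi_U\hat A\,\Gamma_D. \tag{2}$$

*Suppose a set $D$ is partitioned into parts $B$. Let $T=\sum_B\Gamma_B$, and let $F$ consist of the entries of $\hat A$ between different parts. Then*

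$$\Gamma_D=T+TF\,\Gamma_D=T(FT)^*. \tag{3}$$

*If $F$ vanishes outside $Q\times Q$, then the $Q\times Q$ submatrix of $\Gamma_D$ can be computed from $F$ and the $Q\times Q$ submatrix of $T$.*

*Proof.* For (1), split each walk at its first state in $U$, if it has one. For (2), split each walk that ends in $D$ at its last state in $U$, if it has one. For the two forms of (3), split each walk at its first arc between different parts, or at all such arcs. The last assertion follows by substituting $F=\Pi_QF\Pi_Q$ in $\Pi_QT(FT)^*\Pi_Q$. ∎

### 3.3 Algorithmic Primitives

We use four known existence theorems. A *request* asks for one unit of flow between two vertices, and it *crosses* a set that contains exactly one of them. The *congestion* of a routing is the largest total flow on an edge, with parallel edges counted separately. Let $\partial S$ denote the set of edges leaving $S$. Below, $N$ bounds the number of vertices, and there are $\mathrm{poly}(N)$ edges.

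**Theorem 3.3 (Sparsifiers [BSS12]).** *For $0<\varepsilon<1$, every weighted undirected graph has a reweighted subgraph with $O(N/\varepsilon^2)$ edges that preserves every cut within a factor $1\pm\varepsilon$.*

**Theorem 3.4 (Hierarchical decomposition [Räc02, BKR03]).** *Every connected undirected multigraph has a laminar family of vertex sets, containing the whole vertex set and all singletons, whose tree has height $O(\log N)$ and which has the following property. If at most $\lambda|\partial X|$ requests cross each member $X$, then the requests have a fractional routing with congestion $\lambda\cdot\mathrm{polylog}(N)$.*

**Theorem 3.5 (Flow-cut gap [LLR95, AR98]).** *If at most $\lambda|\partial S|$ requests cross each vertex set $S$ of an undirected graph, then they have a fractional routing with congestion $O(\lambda\log N)$.*

**Theorem 3.6 (Rounding and scheduling [RT87, LMR94]).** *A fractional routing with congestion $\rho$ can be replaced by one path per request, with congestion $O(\rho+\log N)$. Packets on simple paths of length at most $h$ and congestion $\rho$ can be delivered in $O(\rho+h)$ rounds, with at most one packet per edge per round.*

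## 4 The Algorithm

**Pieces.** We allow a node to have several *copies*. A piece $W$ is a graph whose vertices are copies and whose edges are distinct links of $G$; an edge between copies of $u$ and $v$ is the link $uv$. Different pieces use different copies, and $|W|$ is the number of copies in $W$. Put $\phi=1/(32\log(3n))$.

**Lemma 4.1.** *It is cheap to partition the links of $G$ into pieces so that each piece $W$ has an integer $\ell_W\ge1$ with the following properties.*

- *(a) Its maximum degree is at most $16\ell_W$.*
- *(b) It has a subgraph, its skeleton, in which at least $\phi|S|/2$ edges leave each set $S$ of at most $|W|/2$ copies.*
- *(c) It contains at least $|W|/(64\ell_W)$ designated vertex-disjoint stars, each with $\ell_W$ leaves.*

*In total there are $O(n\log n)$ copies and $\tilde O(n)$ skeleton and star edges. The copies in each piece, the numbers $\ell_W$, the skeletons and the stars are public. Both endpoints of a link know which copies it joins.*

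The proof is in Section 4.4. We call the set of skeleton and star edges the *backbone*.

**States.** The set $\Sigma$ contains one state $v$ for each node, and two states $w^-,w^+$ for each copy $w$. A node *owns* its own state and the states of its copies. We say that a state knows something when its owner does. The matrix $\hat A$ is zero except on the following arcs.

- Each node $v$ has a loop with label $A(v,v)$.
- For each copy $w$ of $v$, there are two *cross arcs* $v\to w^-$ and $w^+\to v$, both with label $1$.
- If an edge of a piece joins a copy $w$ of $u$ to a copy $z$ of $v$, there are arcs $w^-\to z^+$ with label $A(u,v)$ and $z^-\to w^+$ with label $A(v,u)$.

A step along a link from $u$ to $v$ corresponds to exactly one sequence $u\to w^-\to z^+\to v$, and the weights agree. Hence

$$\hat A^*(u,v)=A^*(u,v)\qquad\text{for all }u,v\in V.$$

Put $M=|\Sigma|=O(n\log n)$. There are fewer than $M$ cross arcs. They are public, and both ends of a cross arc have the same owner.

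**Sites and clusters.** Partition $\Sigma$ into *sites*. Each node $v$ gives a site $\{v\}$, and each piece gives a site containing the states of its copies. The arcs between different sites are exactly the cross arcs.

The *site graph* has one vertex per site and one undirected edge per cross arc. It is public and connected. Apply Theorem 3.4 to it, and call the members of the family *clusters*. We regard clusters as sets of states. They form a tree with root $\Sigma$ whose leaves are the sites.

For a cluster $X$, let $c(X)$ be the number of cross arcs with exactly one end in $X$. Let $b(X)$, the *boundary* of $X$, be the set of their ends in $X$. We will use the following immediate facts.

- We have $|b(X)|\le c(X)\le M$, and $c(X)\ge1$ unless $X=\Sigma$.
- If $Y\subseteq X$, then $b(X)\cap Y\subseteq b(Y)$.
- Every site $s$ satisfies $b(s)=s$.

If a cluster $C$ is not a site, its set of *ports* $P(C)$ is the union of the boundaries of its children. In particular, $b(C)\subseteq P(C)$.

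**Widths, tables and workers.** The *width* $\omega(X)$ is $\ell_W$ if $X$ is the site of a piece $W$, and is $c(X)$ for every other cluster. The site of $W$ has $c=2|W|>\ell_W$, so $\omega(X)\le c(X)$ always holds.

The *table* of $X$ is the $b(X)\times b(X)$ submatrix of $\Gamma_X$. It is *available* if each state of $b(X)$ knows its column. A column of the table can be specified by at most $17\omega(X)$ entries, at positions that do not depend on $A$. For a piece this follows from (a), because a walk inside its site has at most one arc. For other clusters it follows from $|b(X)|\le c(X)$.

The *workers* of the site of a piece are the centers of its stars. The only worker of the site $\{v\}$ is $v$. By (c), every site $s$ has at least $c(s)/(128\,\omega(s))$ workers. We say that a worker lies in each cluster containing its site.

**Batches.** A *batch* is a list of messages whose endpoints, meaning senders and receivers, are public. Each endpoint is a state or a worker. The batch has *load* at most $\lambda$ if:

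1. each state is an endpoint of at most $\lambda$ messages;
2. each worker of a site $s$ is an endpoint of at most $\lambda\omega(s)$ messages;
3. for each cluster $X$, at most $\lambda c(X)$ messages have exactly one endpoint in $X$.

**Lemma 4.2.** *Delivering a batch of load $O(M)$ is cheap. The schedule depends only on public data.*

This is also proved in Section 4.4. The main subroutine, which we call Solve, has the following guarantee.

**Lemma 4.3.** *Let $C$ be a cluster that is not a site, and suppose the tables of all clusters $X\subsetneq C$ are available. Let $x\in K^{\Sigma\times\Sigma}$ have zero columns outside $P(C)$, and suppose each port knows its column of $x$. After $\mathrm{Solve}(C,x)$, each port knows its column of $x\Gamma_C$. The procedure uses $O(\log^2n)$ batches of load $O(M)$, with all endpoints in $C$.*

We prove Lemma 4.3 in Sections 4.2 and 4.3.

> **Algorithm 1: Main algorithm**
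>
> 1. Construct the pieces and clusters. Each state $p$ locally computes column $p$ of $\Gamma_s$, where $s$ is its site.
> 2. *Upward pass.* Process the clusters that are not sites in order of decreasing depth, handling clusters of equal depth in parallel. For a cluster $C$, let $T=\sum_X\Gamma_X$ over its children $X$, and let $F$ be the matrix of arcs between different children. Call $\mathrm{Solve}(C,TF)$. Each port adds its column of $T$ to the result.
> 3. *Downward pass.* Process the same clusters, except the root, in order of increasing depth, again in parallel. For a cluster $C$, call $\mathrm{Solve}(C,\ \Gamma_\Sigma\Pi_{\Sigma\setminus C}\hat A\Pi_C)$. Each port adds its column of $\Gamma_C$ to the result.

### 4.1 Correctness of the Main Algorithm (Algorithm 1)

**Upward pass.** We claim that, once $C$ is processed, each port of $C$ knows its column of $\Gamma_C$. Since $b(C)\subseteq P(C)$, this makes the table of $C$ available.

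By induction and Step 1, each port of $C$ knows its column of $T$, and the tables required by Solve are available. Column $q$ of $TF$ is the sum of the columns $p$ of $T$ over all cross arcs $p\to q$ between different children. Both $p$ and $q$ are ports, and they have the same owner. So the input to Solve has the required form and can be computed locally. The result is $T+TF\Gamma_C$, which equals $\Gamma_C$ by (3).

**Downward pass.** We claim that, once $C$ is processed, each port of $C$ knows its column of $\Gamma_\Sigma$. For the root this holds after the upward pass.

Let $x=\Gamma_\Sigma\Pi_{\Sigma\setminus C}\hat A\Pi_C$. Column $q$ of $x$ is the sum of the columns $p$ of $\Gamma_\Sigma$ over all cross arcs $p\to q$ entering $C$. For such an arc, $q\in b(C)$. The state $p$ is a port of the smallest cluster containing both $p$ and $q$, and that cluster is a proper ancestor of $C$. By induction, the common owner of $p$ and $q$ knows column $p$ of $\Gamma_\Sigma$. So the input can again be computed locally. The result is $\Gamma_C+x\Gamma_C$, which equals $\Gamma_\Sigma\Pi_C$ by (2).

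Every state $v\in V$ is a port of the parent of its site. Thus $v$ learns $\Gamma_\Sigma(u,v)=A^*(u,v)$ for every node $u$.

### 4.2 Correctness of Solve (Algorithm 2)

Fix $C$. In this subsection and the next, $X$, $Y$ and $B$ denote clusters strictly contained in $C$. All the sets defined here are public.

For $j\ge0$, call a site $s\subseteq C$ *$j$-strong* if $\omega(X)\ge2^j$ for every $X$ with $s\subseteq X\subsetneq C$. Define $g_j$ on sites and then on larger clusters by

$$g_j(s)=\begin{cases}c(s)&\text{if $s$ is $j$-strong,}\\0&\text{otherwise,}\end{cases}\qquad g_j(X)=\min\Big\{c(X),\sum_{Y\text{ child of }X}g_j(Y)\Big\}.$$

Call $X$ *$j$-full* if $g_j(X)=c(X)$. Every $j$-strong site is $j$-full. Every $j$-full cluster contains a $j$-strong site, since $c(X)>0$. Let $\mathcal Z_j$ be the family of maximal $j$-full clusters, and put

$$U_j=\bigcup_{X\in\mathcal Z_j}X,\qquad P_j=\bigcup_{X\in\mathcal Z_j}b(X),\qquad f_j=\sum_{X\in\mathcal Z_j}c(X).$$

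Let $J$ be the least index with $U_J=\emptyset$. All widths are at most $M$, so $J=O(\log n)$.

**Lemma 4.4.**

- *(i) $U_0=C$ and $P_0=P(C)$.*
- *(ii) If $Y$ is not strictly contained in a member of $\mathcal Z_j$, then $\sum_{X\in\mathcal Z_j,\,X\subseteq Y}c(X)=g_j(Y)$.*
- *(iii) $U_{j+1}\subseteq U_j$, $\ P_j\cap U_{j+1}\subseteq P_{j+1}$, and $f_{j+1}\le f_j\le2M$.*
- *(iv) $|P_j\cap Y|\le c(Y)$ for every $Y$.*

*Proof.* (i) Every site is $0$-strong, and $c(X)$ is at most the sum of $c$ over the children of $X$. Hence $g_0=c$, and $\mathcal Z_0$ consists of the children of $C$.

(ii) We use induction from the leaves. The claim is immediate if $Y\in\mathcal Z_j$. Otherwise $Y$ is not $j$-full. If $Y$ is a site, both sides are zero. If it is not, $g_j(Y)$ is the sum of $g_j$ over its children, and the induction hypothesis applies to each child.

(iii) We have $g_{j+1}\le g_j\le c$, so a $(j+1)$-full cluster is $j$-full. Each member of $\mathcal Z_{j+1}$ therefore lies in a member of $\mathcal Z_j$, which gives both inclusions. By (ii), $f_j$ is the sum of $g_j$ over the children of $C$, so $f_{j+1}\le f_j$. Each cross arc is counted at most twice in $f_j$.

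(iv) If $Y\subseteq X\in\mathcal Z_j$, then $P_j\cap Y=b(X)\cap Y\subseteq b(Y)$. Otherwise every member of $\mathcal Z_j$ that meets $Y$ lies inside it, and (ii) gives $|P_j\cap Y|\le g_j(Y)\le c(Y)$. ∎

The next lemma divides the region between consecutive cuts into clusters of small width.

**Lemma 4.5.** *For $j<J$, the set $U_j\setminus U_{j+1}$ has a partition $\mathcal B_j$ into clusters, called blocks, with the following properties. Each block $B$ lies in a member of $\mathcal Z_j$ and has $\omega(B)<2^{j+1}$. Moreover, $\omega(B)<2c(Y)$ whenever $B\subsetneq Y\subsetneq C$.*

*Proof.* Take a site $s\subseteq U_j\setminus U_{j+1}$, and let $X\in\mathcal Z_j$ contain it. The site is not $(j+1)$-strong, so some $Y\supseteq s$ has $\omega(Y)<2^{j+1}$. If $Y\supsetneq X$, then $Y$ is not a site, and Lemma 4.4(ii) gives

$$\omega(X)\le c(X)\le g_j(Y)\le c(Y)=\omega(Y)<2^{j+1}.$$

So in every case some cluster $B$ with $s\subseteq B\subseteq X$ has width below $2^{j+1}$. Put the largest such $B$ in $\mathcal B_j$. By maximality, distinct blocks are disjoint.

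The block $B$ contains no $(j+1)$-strong site, so it contains no member of $\mathcal Z_{j+1}$. No member of $\mathcal Z_{j+1}$ contains $B$ either, since $s$ lies outside $U_{j+1}$. Hence $B$ is disjoint from $U_{j+1}$, and the blocks form the required partition.

Finally, let $B\subsetneq Y\subsetneq C$. If $Y\subseteq X$, then $\omega(Y)\ge2^{j+1}$ by the maximality of $B$. Otherwise $Y$ contains $X$, and hence a $j$-strong site, so $\omega(Y)\ge2^j$. In both cases $2c(Y)\ge2^{j+1}>\omega(B)$. ∎

Put $D_j=C\setminus U_{j+1}$. It is partitioned by the blocks of $\mathcal B_0,\dots,\mathcal B_j$. Let $Q_j$ be the union of their boundaries, and let $\Delta_j$ be the collection of their tables.

Arcs between different blocks are public cross arcs with both ends in $Q_j$. By Lemma 3.2, anyone who knows $\Delta_j$ can therefore compute $\Gamma_{D_j}$ on $Q_j\times Q_j$. Also $P_j\setminus U_{j+1}\subseteq Q_j$, because each block of $\mathcal B_j$ lies inside a member of $\mathcal Z_j$.

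Stage $j$ is carried out by $r_j=\lceil f_j/2^j\rceil$ *solvers*. Each solver is run by a worker in $C$, chosen in Section 4.3. The $M$ row indices are divided evenly among the solvers of the stage.

> **Algorithm 2: $\mathrm{Solve}(C,x)$**
>
> 1. For each $j<J$, deliver $\Delta_j$ to every solver of stage $j$.
> 2. *Forward sweep.* Set $a_0=x$. For $j=0,\dots,J-1$, compute
> $$a_{j+1}=a_j\Pi_{U_{j+1}}+a_j\Gamma_{D_j}\hat A\Pi_{U_{j+1}}. \tag{4}$$
> To do so, each state of $P_j\setminus U_{j+1}$ sends each entry of its column of $a_j$ to the solver of that row. The solvers compute the second term and send its entries to the states of $P_{j+1}$, which add the first term.
> 3. *Backward sweep.* For $j=J-1,\dots,0$, compute the columns of $y=x\Gamma_C$ on $P_j\setminus U_{j+1}$ as the corresponding columns of
> $$\big(a_j+y\,\Pi_{U_{j+1}}\hat A\big)\,\Gamma_{D_j}. \tag{5}$$
> To do so, the states of $P_{j+1}$ send their entries of $y$ to the solvers. The solvers evaluate (5) and send the results to the states of $P_j\setminus U_{j+1}$.

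**Lemma 4.6.** *The solvers have all the data needed for these computations. At the end, every port knows its column of $y=x\Gamma_C$.*

*Proof.* Every arc between $D_j$ and $U_{j+1}$, in either direction, is a cross arc joining a state of $Q_j$ to a state of $P_{j+1}$. Together with Lemma 4.4(i) and (iii), this shows by induction that $a_j$ has zero columns outside $P_j$.

It follows that the second term of (4) and the required columns of (5) use $\Gamma_{D_j}$ only on $Q_j\times Q_j$. Apart from public cross arcs, each of their rows uses only the same row of $a_j$ on $P_j\setminus U_{j+1}$ and, for (5), of $y$ on $P_{j+1}$. These are the entries sent to the solver of that row.

It remains to justify (5). By (1) and (4),

$$a_i\Gamma_C=a_i\Gamma_{D_i}+a_{i+1}\Gamma_C,\qquad\text{and hence}\qquad y=\sum_{i<j}a_i\Gamma_{D_i}+a_j\Gamma_C. \tag{6}$$

For $i<j$, the set $D_i$ is disjoint from $U_j$. So $y$ and $a_j\Gamma_C$ have the same columns on $U_j$, and in particular on $U_{j+1}$. By (2),

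$$a_j\Gamma_C\Pi_{D_j}=a_j\Gamma_{D_j}+a_j\Gamma_C\Pi_{U_{j+1}}\hat A\Gamma_{D_j}=\big(a_j+y\,\Pi_{U_{j+1}}\hat A\big)\Gamma_{D_j}.$$

Thus (5) agrees with $y$ on $U_j\cap D_j$, which contains $P_j\setminus U_{j+1}$.

The remaining states of $P_j$ belong to $P_{j+1}$. Starting from $P_J=\emptyset$, downward induction shows that after iteration $j$ every state of $P_j$ knows its column of $y$. Finally, $P_0=P(C)$. ∎

### 4.3 Complexity of Solve (Algorithm 2)

**Lemma 4.7.** *The $r_j$ solvers of stage $j$ can be assigned to workers of $j$-strong sites so that each $Y\subsetneq C$ contains at most $2c(Y)/2^j$ solvers, and each worker of a site $s$ runs at most $257\,\omega(s)/2^j$ solvers.*

*Proof.* Give $g_j(X)$ tokens to each child $X$ of $C$, for a total of $f_j$. Pass the tokens down the tree so that each cluster $Y$ receives at most $g_j(Y)\le c(Y)$ of them. The definition of $g_j$ makes this possible, and the tokens end at $j$-strong sites.

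Number the tokens in the left-to-right order of their sites. Create a solver at the site of each of the tokens $1,\ 2^j+1,\ 2\cdot2^j+1,\dots$. This gives $r_j$ solvers.

The tokens in $Y$ are consecutive, so $Y$ contains at most $\lceil c(Y)/2^j\rceil$ solvers. If it contains any, then it contains a $j$-strong site, so $c(Y)\ge\omega(Y)\ge2^j$. This proves the first bound.

Within a site $s$, spread the solvers evenly over the workers. There are at most $2c(s)/2^j$ solvers and at least $c(s)/(128\,\omega(s))$ workers. Each worker therefore runs at most $256\,\omega(s)/2^j+1$ solvers. Since $\omega(s)\ge2^j$ whenever $s$ has a solver, the second bound follows. ∎

**Corollary 4.8.** *Suppose every endpoint of a batch is a state of $P_j\cup P_{j+1}$ or a solver of stage $j$. If each state handles $O(M)$ messages and each solver handles $O(2^jM)$ messages, then the batch has load $O(M)$.*

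*Proof.* The condition on states holds by assumption, and the condition on workers follows from Lemma 4.7. A cluster $Y\subsetneq C$ contains at most $2c(Y)$ of the states, by Lemma 4.4(iv), and at most $2c(Y)/2^j$ of the solvers. So $O(Mc(Y))$ messages have an endpoint in $Y$. Every other cluster contains $C$ or is disjoint from it, and no message crosses it. ∎

*Proof of Lemma 4.3.* Correctness is Lemma 4.6. Stage $j$ has three kinds of traffic.

**Rows.** Each exchange between states and solvers in Steps 2 and 3 is one batch. A state handles at most $M$ messages. By Lemma 4.4(iii), a solver handles at most

$$\lceil M/r_j\rceil\,(f_j+f_{j+1})\le(M/r_j+1)\cdot2f_j\le2^{j+1}M+4M$$

messages. Corollary 4.8 applies.

**Collecting $\Delta_j$ at the first solver.** For each block $B$ of $\mathcal B_0,\dots,\mathcal B_j$, every state of $b(B)$ sends its column of the table to the first solver. It uses exactly $17\omega(B)\le17M$ messages, tagging entries with their positions and padding as needed. The total is at most $34\cdot2^jM$ messages. The receiver lies in a $j$-strong site, so the condition on workers holds. For the same reason, any cluster $Y\subsetneq C$ containing the receiver is entered by at most $34Mc(Y)$ messages.

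We now count the messages sent from inside a cluster $Y\subsetneq C$.

*Case 1: $Y$ is contained in one of these blocks, say $B$.* The senders in $Y$ belong to $b(B)\cap Y\subseteq b(Y)$. There are at most $c(Y)$ of them, so they send at most $17Mc(Y)$ messages.

*Case 2: $Y$ is contained in none of these blocks.* Every block that meets $Y$ is then strictly inside $Y$, and has width below $2c(Y)$ by Lemma 4.5. There are at most $M$ senders, so they send at most $34Mc(Y)$ messages.

This batch therefore has load $O(M)$.

**Copying $\Delta_j$ to the other solvers.** In each batch, every informed solver sends $\Delta_j$ to a different uninformed solver, as long as any remain. This takes $\lceil\log r_j\rceil=O(\log n)$ batches, and Corollary 4.8 applies to each.

There are $J=O(\log n)$ stages, so there are $O(\log^2n)$ batches in all. ∎

### 4.4 Constructing and Using the Backbone

*Proof of Lemma 4.1.* We proceed in phases. Suppose $m'\ge1$ links are not yet in pieces. We show that one cheap phase places at least half of them in pieces, using at most $3n$ copies and $\tilde O(n)$ backbone edges. Then $O(\log n)$ phases prove the lemma.

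**Splitting.** Put $d=\lceil m'/n\rceil$. A node with $\delta$ remaining links creates $\lceil\delta/d\rceil$ copies and assigns at most $d$ of these links to each. It tells each neighbor which copy holds their link. The degrees $\delta$, and hence the copies, are made public.

The resulting graph $G'$ has maximum degree at most $d$. Its number $N$ of vertices satisfies

$$N\le3n,\qquad dN\le4m'. \tag{7}$$

Indeed, if $d=1$, then $N=2m'\le2n$. Otherwise $m'/n\le d\le2m'/n$, and both bounds follow from $N\le2m'/d+n$.

**Partitioning.** By Lemma A.1 we make public a reweighted subgraph $H$ of $G'$ that has $\tilde O(n)$ edges and preserves every cut within a factor of $2$.

Start with all copies in one part. Suppose a part $W$ has a nonempty subset $S$ with $|S|\le|W|/2$ such that the $H$-weight between $S$ and $W\setminus S$ is less than $\phi d|S|$. Then split $W$ into $S$ and $W\setminus S$. Repeat until no such subset exists. This needs no communication.

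Charge each split to the copies in $S$. Each copy is charged at most $\log N$ times. By (7), the total $H$-weight between the final parts is at most $\phi dN\log N\le m'/8$. Summing the cut guarantee over the parts shows that at most $m'/4$ edges of $G'$ join different parts.

Make public the degree of each copy within its part. Discard every part $W$ that spans fewer than $d|W|/16$ edges of $G'$. By (7), this discards at most $m'/4$ further edges. The subgraphs of $G'$ induced by the other parts are the pieces of this phase, and they contain at least $m'/2$ edges. Set $\ell_W=\lceil d/16\rceil$, which gives (a).

**Skeletons.** The skeleton of $W$ consists of the edges of $H$ inside $W$, without their weights. Every edge of $H$ has weight at most $2d$, by the cut guarantee for one of its endpoints. A set $S$ of at most $|W|/2$ copies is joined to $W\setminus S$ by weight at least $\phi d|S|$, and hence by at least $\phi|S|/2$ skeleton edges. This gives (b).

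**Stars.** Initially all copies are unused. Visit them one at a time in a public order. If the current copy is unused and has at least $\ell_W$ unused neighbors in its piece, it forms a star with $\ell_W$ of them. The copies in the star become used and notify their neighbors. This takes $O(n)$ rounds and $O(m')$ messages in total. We then make the stars public.

At the end, each unused copy has at most $\ell_W-1<d/16$ unused neighbors. So fewer than $d|W|/32$ edges of $W$ join two unused copies, and more than $d|W|/32$ edges touch a used copy. Degrees are at most $d$, so more than $|W|/32$ copies are used. Each star has $\ell_W+1\le2\ell_W$ copies, which gives (c). ∎

*Proof of Lemma 4.2.* Regard each message as a request between the sites of its endpoints. By the third load condition and Theorems 3.4 and 3.6, these requests have paths in the site graph with congestion $\tilde O(n)$.

We turn these paths into walks in $G$. Following a cross arc or passing through a site $\{v\}$ needs no communication, because the owner does not change.

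Each visit to the site of a piece $W$ gives a request between two copies in $W$: the copy where the message enters or starts, and the copy where it leaves or ends. If a message starts or ends at a worker, we pass it over one of the worker's $\ell_W$ star edges and use that leaf as the endpoint of the request. The star edges are used in rotation, so by the second load condition each carries $O(M)$ messages.

Each copy is now an endpoint of $\tilde O(n)$ requests, since it has two cross arcs, has two states, and is a leaf of at most one star. A set $S$ of at most $|W|/2$ copies is thus crossed by $\tilde O(n)|S|$ requests. By (b) and Theorems 3.5 and 3.6, the requests have paths in the skeleton with congestion $\tilde O(n)$.

Different pieces share no link. Concatenation therefore gives each message a walk in the backbone, with total congestion $\tilde O(n)$. Remove cycles to obtain paths of length less than $n$. Theorem 3.6 now gives a schedule of $\tilde O(n)$ rounds.

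The whole construction uses only public data, so every node computes the same schedule. The backbone has $\tilde O(n)$ links, so the schedule sends $\tilde O(n^2)$ messages. ∎

### 4.5 Complexity of the Main Algorithm (Algorithm 1)

*Proof of Theorem 1.1.* Section 4.1 shows that the output is correct, and Step 1 is cheap by Lemma 4.1.

Clusters of equal depth are disjoint. A batch of $\mathrm{Solve}(C,\cdot)$ has its endpoints in $C$ and crosses only clusters strictly inside $C$. We can therefore merge the $i$-th batches of all calls at one depth without increasing the maximum load.

The two passes visit $O(\log n)$ depths. By Lemma 4.3 they use $O(\log^3n)$ batches of load $O(M)$, and each is cheap by Lemma 4.2. The total is $\tilde O(n)$ rounds and $\tilde O(n^2)$ messages.

No step tests or compares semiring elements. The pieces, clusters, batches and schedules are determined by the network and its IDs, so the algorithm is oblivious. ∎

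Corollaries 1.2 and 1.3 are proved in Appendix B.

## 5 Open Problems

Does Theorem 1.1 hold when each node must send the same message to all its neighbors, or when links are unidirectional? Our algorithm lets a node with many copies relay different messages on many links, and its routing uses both directions of a link.

The additional logarithmic factors are also not understood. Can the algebraic path problem be solved in $O(n)$ rounds over every closed semiring? If not, can a superlinear lower bound be proved, at least for oblivious algorithms?

## Appendix

### A. A Public Sparsifier

**Lemma A.1.** *Let $G'$ be a graph on at most $3n$ public copies. Suppose its edges are distinct links of $G$, each known to its endpoints. It is cheap to make public a reweighted subgraph $H$ of $G'$, with $\tilde O(n)$ edges, such that every set $S$ of copies satisfies*

$$\tfrac12|\partial_{G'}S|\le w_H(\partial_HS)\le2|\partial_{G'}S|.$$

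*Proof.* Number the nodes by their first appearance on an Euler tour of the spanning tree. Assign each edge of $G'$ to its endpoint with the smaller number. Put $L=\lceil\log n\rceil$ and $\varepsilon=1/(2L)$.

For $i=0,\dots,L$, divide the nodes into consecutive intervals of length $2^i$, the last possibly shorter. We maintain the following invariant. The first node of each interval holds a reweighted subgraph of the edges assigned to that interval. This subgraph has $\tilde O(n)$ edges and $O(\log n)$-bit weights, and it preserves each cut within factors $(1-\varepsilon)^i$ and $(1+\varepsilon)^i$. These factors lie in $[1/2,2]$. For $i=0$, each node uses its own edges with weight $1$.

To merge two intervals, the holder of the second sends its graph back along the tour to the holder of the first. The tour segments used at one level are disjoint, and each link occurs at most twice in the tour. With pipelining, a level takes $\tilde O(n)$ rounds and $\tilde O(n^2)$ messages.

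The receiver applies Theorem 3.3 to the union of the two graphs, with error $\varepsilon/2$. It rounds the weights to multiples of $n^{-6}$ and drops edges of weight zero. Rounding changes a cut by at most $n^{-4}\le\varepsilon/4$. A nonempty cut of the union has weight at least $1/2$, and an empty cut stays empty. The combined relative error is therefore at most $\varepsilon$. Weights are at most $2n^2$, so they have $O(\log n)$ bits.

After level $L$, the first node makes its graph public. ∎

### B. Messages of $O(\log n)$ Bits

*Proof of Corollary 1.2.* Use the closed semiring $\mathbb R\cup\{\pm\infty\}$, with infimum as its sum and addition as its product, where $\infty+(-\infty)=\infty$. The star of $a$ is the number $0$ if $a\ge0$, and is $-\infty$ otherwise. A missing direction of a link has label $\infty$. Then $A^*(u,v)$ is the infimum of the lengths of walks from $u$ to $v$, and Theorem 1.1 applies.

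Now suppose the weights are integers of absolute value at most $R$. A finite entry of any $\Gamma_U$ is the length of a simple path, so its absolute value is at most $MR$. By Algorithm 1 and (4), every transmitted value is an entry of a semiring sum of products of $O(\log n)$ matrices of the forms $\Gamma_U$, $\Pi_U$ and $\hat A$. It is therefore $\pm\infty$ or an integer of absolute value $O(MR\log n)$. For $R=\mathrm{poly}(n)$, it fits in $O(\log n)$ bits. ∎

*Proof of Corollary 1.3.* Run the algorithm over the closed semiring $([0,\infty],+,\cdot)$, rounding every transmitted element down to a multiple of a small number $\eta$. All operations are monotone, so each computed value lies between $0$ and its exact value.

We first check that the exact intermediate matrices have entries of size $n^{O(1)}$. Fix states $p$ and $q$ with owners $u$ and $v$. Adding or removing a cross arc at each end, where needed, maps the walks of positive length from $p$ to $q$ injectively to walks of the same weight from $u$ to $v$. Hence $\hat A^*(p,q)\le1+n^\kappa$.

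The matrices $\hat A$ and $\Gamma_U$ are entrywise at most $\hat A^*$. In each call to Solve, Section 4.1 shows that $x\Gamma_C\le\hat A^*$, and (6) gives

$$a_j\le a_j\Gamma_C\le x\Gamma_C\le\hat A^*.$$

The matrices $(FT)^*=I+F\cdot T(FT)^*$ computed by the solvers are polynomially bounded by (3). Every other intermediate matrix is obtained from these by a constant number of sums and products.

The computation consists of $O(\log^2n)$ successive steps, one for each depth, stage and sweep in each pass. Within each cluster, a step applies a constant number of matrix sums, products, stars and roundings to earlier values. A sum or product of polynomially bounded matrices increases the largest entrywise error by a factor of at most $n^{O(1)}$. The same holds for a star, because

$$S^*-\tilde S^*=\tilde S^*(S-\tilde S)\,S^*$$

whenever $0\le\tilde S\le S$ and $S^*$ is finite. Each rounding adds at most $\eta$.

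The final error is thus at most $\eta\cdot n^{O(\log^2n)}$. This is at most $n^{-\kappa}$ for a suitable $\eta=2^{-O(\log^3n)}$. Each transmitted element then has $O(\log^3n)$ bits and can be sent as $O(\log^2n)$ ordinary messages, which preserves both bounds. ∎
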